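\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\DeclareMathOperator{\round}{round}

\title{The exact ceiling and bottleneck in quantized tracking control of heterogeneous multi-agent systems under channel-selective DoS attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study leader tracking by heterogeneous linear followers that are stabilizable and satisfy the regulator equations. The agents communicate over acknowledged finite-rate channels on an arbitrary directed graph, and a Denial-of-Service (DoS) attacker chooses which channels to block. For every shift-invariant class of attacks, a follower can track the leader uniformly over the class if and only if the guaranteed bit rate across each cut separating it from the leader exceeds the leader's entropy $H$. One controller succeeds whenever this condition holds, without knowing the graph, the attack class or a bound on the initial states. In the usual frequency and duration model, the tolerable DoS levels are exactly $1/T+\Delta/\tau_D<1-H/M$, where $M$ is the attack-free minimum cut rate. This replaces the sufficient condition of Feng, Ran, Zhang, Xie and Xu and gives the exact form of their ceiling and bottleneck. Prescribed convergence rates are also covered, and so are bounded disturbances if the controller may depend on the attack class and on known bounds. When attack budgets are counted only from the initial time, the cut condition is no longer sufficient, and the exact condition for one designated follower is given by a maximum flow with losses.
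\end{abstract}

\section{Introduction}

In many cooperative tasks, such as platooning and formation flight, agents with different dynamics must follow a leader that only a few of them can hear. The others learn about the leader from their neighbors over digital channels. These channels carry few bits and can be jammed, so one would like to know how much jamming a given network can withstand.

A standard deterministic description of Denial-of-Service (DoS) attacks bounds their frequency and duration \cite{DT}. The fraction of lost transmissions is then asymptotically at most $1/T+\Delta/\tau_D$, where $1/T$ bounds the fraction of time under attack, $\tau_D$ is the average time between attacks and $\Delta$ is the sampling period. For a single channel without attacks, the required bit rate is the entropy of the plant, that is, the sum of the logarithms of the moduli of its unstable eigenvalues \cite{NE,TM}. Quantized control over one attacked channel is studied in \cite{FCITD,WCI}. In particular, \cite{FCITD} gives a rate condition in which the attack-free rate is divided by $1-1/T-\Delta/\tau_D$.

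For multi-agent systems under DoS, zooming quantizers are designed in \cite{FI,FRIX}. Three quantization levels suffice for practical consensus of a class of strict-feedback agents \cite{RFLX}. Quantized consensus under asynchronous attacks on the edges is treated in \cite{LL}, and quantized output regulation over switching graphs in \cite{Ma}. These papers analyze particular protocols. Limits that hold for all protocols are known for other network models, including networks of limited-capacity channels \cite{MS}, linear time-invariant networks \cite{PS} and stochastic noisy networks \cite{LCMW,LSYLC}. To our knowledge, these results do not determine the resilience of a finite-rate network against an attacker who moves between its channels.

The closest work is that of Feng, Ran, Zhang, Xie and Xu \cite{FRZXX}. They consider heterogeneous followers on an undirected graph, known bounds on the initial states, and attacks that block all channels at once. Their Theorem~1 guarantees tracking if
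\begin{equation}\label{old}
\frac1T+\frac{\Delta}{\tau_D}<1-\frac{\log\gamma_2}{\log\gamma_2-\log\gamma_1}.
\end{equation}
The zooming-out factor $\gamma_2$ must exceed the spectral radius of the leader. The zooming-in factor $\gamma_1<1$ has two lower bounds. One comes from the leader's data rate and produces a \emph{ceiling} on the resilience. The other comes from the Laplacian spectrum and produces a \emph{bottleneck}. Condition \eqref{old} is only sufficient, and on some connected graphs no admissible $\gamma_1$ exists.

We keep the agent model, the regulator equations and the acknowledgments of \cite{FRZXX}, and make three contributions.
\begin{itemize}
\item[a)] For any directed graph and any shift-invariant class of attacks on the channels, we give a necessary and sufficient condition for each follower to track uniformly at a prescribed rate compatible with its local feedback. A single controller, independent of the graph and of the class, succeeds whenever any causal controller does (Theorem~\ref{main}).
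\item[b)] For the frequency and duration model, we obtain the exact resilience, including the boundary case, also when each channel has its own attacker (Corollary~\ref{cor}). The Laplacian spectrum plays no role. In the first example of \cite{FRZXX}, the guaranteed level rises from $0.4546$, with 50 bits per state component between followers, to the optimal value $0.8557$, with one bit per component.
\item[c)] Shift invariance matters. If the attacker of each channel may save its budget from the initial time, the losses multiply along paths. We find the exact condition for one designated follower in this model (Theorem~\ref{cum}).
\end{itemize}
A variant of the controller, designed for a known attack class, also tolerates bounded disturbances on the leader (Proposition~\ref{noise}).

Several tools are borrowed. The volume argument and the rate-dependent entropy come from \cite{NE,TM}, and the local control law from \cite{SH,FRZXX}. The relays use linear network coding \cite{ACLY,KM} with coefficient headers \cite{CWJ}. Its optimality on a schedule fixed independently of the code is proved in \cite{HKM}, window-averaged cuts appear in \cite{HM}, and large fields are used against an omniscient adversary in \cite{HK}. Here we need the exact cut rate with no decoding failure, for words as short as one bit and for unknown burst lengths. We obtain it by using acknowledgments to assemble long packets, so that the attacker controls only the order of a few packet arrivals.

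Section~2 describes the model and Section~3 the controller. Section~4 contains the results, Section~5 gives examples and Section~6 concludes.

\textbf{Notation.} Logarithms are to base 2. We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, and $\rho(\cdot)$ for the spectral radius. The map $\round(\cdot)$ replaces each entry of a vector by a nearest integer, with ties rounded up. ``Time $t$'' is the instant just before step $t$.

\section{Framework}

\textbf{Communication graph:} Agent $0$ is the leader and $\N=\{1,\dots,N\}$ is the set of followers. There are $E$ channels. Channel $e\in\{1,\dots,E\}$ has a transmitter $o(e)$, a nonempty set of listeners $\mathcal L_e\subseteq\N\setminus\{o(e)\}$ and an integer word length $R_e\ge1$. Let $\bar R=\max_eR_e$. A point-to-point link is a channel with one listener. In the architecture of \cite{FRZXX}, each agent has one channel, heard by all its neighboring followers. For a nonempty $U\subseteq\N$, the cut into $U$ is
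\[
\delta(U)=\{e:\ o(e)\notin U,\ \mathcal L_e\cap U\ne\emptyset\}.
\]

\textbf{System description:} The followers and the leader obey
\begin{align}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k),\qquad y_i(k)=C_ix_i(k),\quad i\in\N,\label{fol}\\
v(k+1)&=Sv(k),\label{lead}
\end{align}
with $y_i(k),v(k)\in\mathbb R^{n_v}$ and $\rho(S)\ge1$. The agents know $S$, share a clock of period $\Delta$ and measure their own states. We fix a convergence factor $\lambda\in(0,1]$ and assume that there are gains $K_i$ with
\begin{equation}\label{gain}
\rho(A_i+B_iK_i)<\lambda .
\end{equation}
For $\lambda=1$ this is stabilizability. The entropy of the leader at rate $\lambda$ is
\[
H_\lambda=\sum_{z}\log\max\{1,|z|/\lambda\},
\]
where $z$ runs over the eigenvalues of $S$ with algebraic multiplicity. We put $H=H_1$.

\textbf{Transmissions:} At each step $k$, the transmitter of $e$ sends a word of $R_e$ bits. If $\sigma_e(k)=1$, all listeners receive it. If $\sigma_e(k)=0$, none does, and they notice the absence. The transmitter learns $\sigma_e(k)$ from an acknowledgment before the next step. A controller is \emph{causal} if the words sent by an agent at step $k$ are functions of its own states up to $k$ and of what it received before step $k$. The input $u_i(k)$ may use the same information and also the words received at step $k$. There is no other restriction on these functions.

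\subsection{Time-constrained DoS}

An \emph{attack} is a binary array $\sigma=(\sigma_e(k))$, and an \emph{attack class} is a nonempty set $\A$ of attacks. The class is \emph{shift-invariant} if $\sigma\in\A$ implies $\sigma(\cdot+1)\in\A$. The number of bits delivered into $U$ between times $s$ and $t$ is
\[
D_U(\sigma;s,t)=\sum_{k=s}^{t-1}\sum_{e\in\delta(U)}R_e\sigma_e(k).
\]
The \emph{guaranteed cut rate} of follower $i$ is
\begin{equation}\label{ci}
c_i(\A)=\min_{U\ni i}\ \sup_{\ell\ge1}\ \frac1\ell\inf_{\sigma\in\A,\ s\ge0}D_U(\sigma;s,s+\ell).
\end{equation}

The model of \cite{DT}, applied to each channel, is our main example. Channel $e$ is blocked on a union of disjoint intervals in $[\Delta,\infty)$, which may be single points, and $\sigma_e(k)=0$ exactly when $k\Delta$ lies in this union. Let $n^e(\tau,t)$ count the intervals that start in $[\tau,t]$, and let $|\Xi^e(\tau,t)|$ be the length of the blocked part of $[\tau,t]$.

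\begin{assumption}[DoS frequency]\label{a1}
For some $\eta_e\ge0$ and $\tau_{D,e}>0$, we have $n^e(\tau,t)\le\eta_e+(t-\tau)/\tau_{D,e}$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}
\begin{assumption}[DoS duration]\label{a2}
For some $\kappa_e\ge0$ and $T_e>1$, we have $|\Xi^e(\tau,t)|\le\kappa_e+(t-\tau)/T_e$ whenever $t\ge\tau\ge\Delta$.
\end{assumption}

\begin{remark}
In \cite{FRZXX} all channels are blocked on the same intervals. We use Assumptions \ref{a1} and \ref{a2} only in Corollary~\ref{cor} and its applications. Shift-invariant classes also describe attackers who block any given number of channels at every step, or who share one sliding-window energy budget among the channels. The network need never be free of attack.
\end{remark}

\textbf{Control objectives:} Follower $i$ \emph{tracks at rate $\lambda$ against $\A$} if, for every $C_0>0$,
\begin{equation}\label{goal}
\lambda^{-k}\|y_i(k)-v(k)\|\to0
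\end{equation}
uniformly over $\sigma\in\A$ and over initial states of the agents of norm at most $C_0$. This is a worst-case requirement, so it covers attackers who know the controller and observe all signals.

\section{Controller design}

A change of coordinates in $\mathbb R^{n_v}$, applied to $v$ and to all $y_i$, does not affect \eqref{goal}. We therefore take $S=\mathrm{diag}(S_1,S_2,\dots)$ in real Jordan form. Block $S_r$ has size $n_r$ and eigenvalues of modulus $\zeta_r$. With $\Lambda_r=\max\{1,\zeta_r/\lambda\}$, we have $H_\lambda=\sum_rn_r\log\Lambda_r$.

\begin{lemma}\label{jordan}
There is $\Gamma\ge1$ such that $\|S_r^\ell\|\le\Gamma(\ell+1)^{n_v}(\lambda\Lambda_r)^\ell$ for all $r$ and all $\ell\ge0$.
\end{lemma}
\begin{proof}
The block $S_r$ is the sum of a nilpotent matrix and a commuting matrix whose $j$-th power has norm at most $\sqrt2\,\zeta_r^j\le\sqrt2(\lambda\Lambda_r)^j$. Apply the binomial formula.
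\end{proof}

\begin{assumption}\label{a3}
For each $i\in\N$, the regulator equations $F_iS=A_iF_i+B_iV_i$ and $C_iF_i=I$ have a solution $(F_i,V_i)$.
\end{assumption}

Only the leader quantizes a state. The followers pass on coded descriptions of the leader's quantization indices.

\textbf{Quantizer for leader's state:} For $m\ge0$, let
\[
t_m=m(m+1)/2,\qquad \theta_m=\lambda^{t_m}2^{-m^{3/2}}.
\]
\emph{Epoch $m$} consists of the $m+1$ steps $t_m,\dots,t_{m+1}-1$. Starting from $\hat v_{-1}=0$, the leader computes at time $t_m$
\begin{equation}\label{quant}
w_m=\round\Big(\frac{v(t_m)-S^m\hat v_{m-1}}{2\theta_m}\Big),\qquad
\hat v_m=S^m\hat v_{m-1}+2\theta_mw_m .
\end{equation}
Thus $\|v(t_m)-\hat v_m\|\le\theta_m$. The index $w_0$ is written in a fixed prefix-free binary code for $\mathbb Z^{n_v}$. For $m\ge1$, each entry of $w_m$ in block $r$ is written with $\lceil\log(2G_{r,m}+1)\rceil$ bits, where
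\[
G_{r,m}=\Gamma(m+1)^{n_v}\Lambda_r^m4^{\sqrt m}.
\]
The \emph{archive} is the concatenation of the codes of $w_0,w_1,\dots$. The \emph{message} of epoch $m\ge1$ is the code of $w_m$ followed by the first $\lfloor\sqrt m\rfloor$ bits of the archive. Its length $W_m$ is known to all agents. The archive bits deliver $w_0$ and replace messages lost in early epochs. Epoch $0$ carries no message.

\textbf{Coding between agents:} Consider an epoch of $L\ge2$ steps with a message of $W$ bits. Put
\begin{equation}\label{par}
g=\lceil L^{1/6}\rceil,\quad J=\bar Rg^2+1,\quad \Omega=(J+1)^{3E+E^2J},\quad f=g+\lceil\log(\Omega gEJ)\rceil,
\end{equation}
and let $\mathbb F$ be the field with $2^f$ elements. The leader pads the message with zeros and splits it into $g$ pieces, each consisting of $\lceil W/(gf)\rceil$ elements of $\mathbb F$. The $a$-th \emph{source packet} is the $a$-th unit vector of $\mathbb F^g$, called the header, followed by the $a$-th piece. Every packet is a vector of this size, padded with zeros to
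\[
P=\big(g+\lceil W/(gf)\rceil\big)f+\lceil L/g^2\rceil
\]
bits. Each channel $e$ operates as follows.
\begin{enumerate}
\item It sends packets $(e,1),(e,2),\dots$ in order. A packet is cut into $\lceil P/R_e\rceil$ words, and each word is repeated until it is acknowledged.
\item Packet $(e,1)$ is \emph{formed} at the start of the epoch. Packet $(e,j+1)$ is formed at the time when $(e,j)$ is completed.
\item The leader \emph{holds} the source packets. A follower holds the packets completed so far in this epoch on the channels it listens to.
\item Packet $(e,j)$ equals $\sum_p\xi_{(e,j),p}\,p$, summed over the packets $p$ that $o(e)$ holds when $(e,j)$ is formed. An empty sum is zero.
\end{enumerate}
At most $L\bar R/P+1\le J$ packets are formed on a channel. The coefficients $\xi\in\mathbb F$ are indexed by packet labels and are fixed offline, as specified in Proposition~\ref{code}.

Every packet is a linear combination of the source packets, and its header lists the coefficients of that combination. If the headers held by a follower at the end of the epoch span $\mathbb F^g$, it recovers the message by Gaussian elimination. Otherwise it decodes nothing, so it never decodes incorrectly. All packets are then discarded.

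\textbf{Control input:} At time $k$, let $j$ be the largest index such that $t_j\le k$ and follower $i$ knows $w_0,\dots,w_j$. The follower computes $\hat v_j$ from \eqref{quant} and applies
\begin{equation}\label{input}
z_i(k)=S^{k-t_j}\hat v_j,\qquad u_i(k)=K_ix_i(k)+(V_i-K_iF_i)z_i(k).
\end{equation}
It uses $z_i(k)=0$ until it knows $w_0$. Apart from its local model and the labels and word lengths of its own channels, an agent needs only $S$, $\lambda$, $E$ and $\bar R$.

\section{Stability analysis}

Throughout this section, \eqref{gain} and Assumption~\ref{a3} are in force. The first proposition says that the code loses only a vanishing fraction of the cut rate. It is proved in the Appendix.

\begin{proposition}\label{code}
There is $\Gamma_1$, depending only on $N$, $E$ and $\bar R$, such that the following holds. For each $L\ge2$ there are coefficients $\xi$, depending only on $L$, $E$ and $\bar R$, with which follower $i$ decodes the message whenever, for some $b,c\ge0$,
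\begin{equation}\label{window}
D_U(\sigma;s,t)\ge c(t-s)-b
\end{equation}
for all $U\ni i$ and all times $s\le t$ from the start to the end of the epoch, and
\begin{equation}\label{room}
cL-N(b+c)\ge W+\Gamma_1(W+L)L^{-1/6}.
\end{equation}
Independent uniform coefficients have this property, for all graphs, followers and attacks at once, with probability at least $1-2^{-g}$.
\end{proposition}

We fix such coefficients for every $L$, so the controller is deterministic. The next proposition reduces tracking to the timely delivery of the indices.

\begin{proposition}\label{leader}
\leavevmode
\begin{itemize}
\item[a)] For $m\ge1$, the entries of $w_m$ in block $r$ have modulus at most $G_{r,m}$, so the quantizer never overflows. Both the code of $w_m$ and the message of epoch $m$ have length $H_\lambda m+O(\sqrt m)$.
\item[b)] Suppose that for each $C_0$ there is $m_1$ such that follower $i$ knows $w_0,\dots,w_m$ at time $t_{m+1}$ whenever $m\ge m_1$, $\sigma\in\A$ and $\|v(0)\|\le C_0$. Then \eqref{input} makes it track at rate $\lambda$ against $\A$.
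\end{itemize}
\end{proposition}
\begin{proof}
a) The numerator in \eqref{quant} equals $S^m(v(t_{m-1})-\hat v_{m-1})$. Moreover,
\[
\lambda^m\theta_{m-1}/\theta_m=2^{m^{3/2}-(m-1)^{3/2}}\le4^{\sqrt m}.
\]
By Lemma~\ref{jordan}, the entries in block $r$ have modulus at most $G_{r,m}/2$ before rounding, and at most $G_{r,m}/2+1/2\le G_{r,m}$ afterwards. The lengths follow from $\log G_{r,m}=m\log\Lambda_r+O(\sqrt m)$.

b) Let $t_{m+1}\le k<t_{m+2}$ with $m\ge m_1$. The index $j$ in \eqref{input} is $m$ or $m+1$, so $k-t_j\le2j+2$. Since $\|S\|\ge1\ge\lambda$,
\[
\lambda^{-k}\|z_i(k)-v(k)\|\le\lambda^{-k}\|S\|^{k-t_j}\theta_j\le(\|S\|/\lambda)^{2j+2}\,2^{-j^{3/2}},
\]
which tends to zero uniformly. At the finitely many earlier times, $\|z_i(k)-v(k)\|\le\|S\|^k\max\{1,C_0\}$. By Assumption~\ref{a3}, the error $p_i=x_i-F_iv$ satisfies
\begin{equation}\label{err}
p_i(k+1)=(A_i+B_iK_i)p_i(k)+B_i(V_i-K_iF_i)\big(z_i(k)-v(k)\big),
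\end{equation}
and $y_i-v=C_ip_i$. By \eqref{gain}, $\lambda^{-k}p_i(k)$ is the state of a Schur stable system whose input is uniformly bounded and tends to zero uniformly. This gives \eqref{goal}.
\end{proof}

We now bound what any controller can do. Let $n_u\ge1$ be the number of eigenvalues of $S$ of modulus at least $\lambda$, counted with multiplicity.

\begin{proposition}\label{lower}
Fix a causal controller, an attack $\sigma$ and the followers' initial states, and let $v(0)$ range over $\mathcal B=\{v:\|v\|\le C_0\}$. Put $\Gamma_2=2^{n_v}C_0^{\,n_v-n_u}$.
\begin{itemize}
\item[a)] If $y_i(k)$ takes at most $2^D$ values, then the initial states with $\|y_i(k)-v(k)\|\le\varepsilon\lambda^k$ lie in a closed set of volume at most $\Gamma_2\,\varepsilon^{n_u}2^{D-H_\lambda k}$.
\item[b)] For every $U\ni i$, the hypothesis of a) holds with $D=D_U(\sigma;0,k)$.
\item[c)] If $D_U(\sigma;0,k)-H_\lambda k$ is bounded above for some $U\ni i$, then \eqref{goal} holds only for $v(0)$ in a set of measure zero.
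\end{itemize}
\end{proposition}
\begin{proof}
a) Let $S_u$ collect the blocks with $\zeta_r\ge\lambda$, so that $|\det S_u|=\lambda^{n_u}2^{H_\lambda}$. Let the subscript $u$ also denote the corresponding coordinates. For each value $y$, the closed set $\{v\in\mathcal B:\|S_u^kv_u-y_u\|\le\varepsilon\lambda^k\}$ has volume at most $(2C_0)^{n_v-n_u}(2\varepsilon\lambda^k)^{n_u}|\det S_u|^{-k}$. Take the union over the values of $y_i(k)$.

b) The acknowledgments are fixed by $\sigma$. By induction on the step, all states, inputs and transmitted words of the followers in $U$ are determined by the words delivered on $\delta(U)$. In particular, $y_i(k)$ is a function of the $D_U(\sigma;0,k)$ bits delivered before time $k$.

c) Fix $\varepsilon>0$ and let $Z_k$ be the closed set given by a) and b). Its volume is at most $\Gamma'\varepsilon^{n_u}$, with $\Gamma'$ independent of $k$ and $\varepsilon$. An initial state satisfying \eqref{goal} lies in $\bigcup_m\bigcap_{k\ge m}Z_k$. This is an increasing union, so its volume is also at most $\Gamma'\varepsilon^{n_u}$. Let $\varepsilon\to0$.
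\end{proof}

The main result combines the three propositions.

\begin{theorem}\label{main}
Consider \eqref{fol}--\eqref{lead} on any network of acknowledged channels, with $\rho(S)\ge1$, $\lambda\in(0,1]$, \eqref{gain} and Assumption~\ref{a3}. For every shift-invariant attack class $\A$ and every follower $i$, the following are equivalent:
\begin{itemize}
\item[a)] $c_i(\A)>H_\lambda$;
\item[b)] the controller of Section~3, which does not depend on $\A$, makes follower $i$ track at rate $\lambda$ against $\A$;
\item[c)] some causal controller makes follower $i$ track at rate $\lambda$ against $\A$.
\end{itemize}
The implication from a) to b) holds without shift invariance.
\end{theorem}
\begin{proof}
Assume a) and choose $c$ with $H_\lambda<c<c_i(\A)$. For each $U\ni i$ there is $\ell_U$ such that, under every $\sigma\in\A$, any $\ell_U$ consecutive steps deliver at least $c\ell_U$ bits into $U$. Cutting an interval into such windows gives \eqref{window} for all $s\le t$, with $b=c\max_U\ell_U$.

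In epoch $m$ we have $L=m+1$ and $W_m=H_\lambda m+O(\sqrt m)$. The left side of \eqref{room} is $cm-O(1)$, and the right side is $H_\lambda m+O(m^{5/6})$. Hence there is $m_0$, independent of $\sigma\in\A$ and of the initial states, such that follower $i$ decodes the message of every epoch $m\ge m_0$.

For $\|v(0)\|\le C_0$, the index $w_0$ takes finitely many values. The codes of $w_0,\dots,w_{m_0}$ therefore occupy at most $\ell^*$ bits of the archive, for some $\ell^*$ that does not depend on $\sigma$ or on $v(0)$. They are contained in every message with $m\ge m_1:=\max\{m_0,(\ell^*)^2\}$. So for $m\ge m_1$ the follower knows $w_0,\dots,w_m$ at time $t_{m+1}$, and Proposition~\ref{leader}~b) gives b).

Statement b) implies c) because the controller is causal.

Assume c). Fix $U\ni i$ and $C_0>0$, and let the followers start at zero. There are $\varepsilon_k\to0$ with $\|y_i(k)-v(k)\|\le\varepsilon_k\lambda^k$ for all $v(0)\in\mathcal B$ and all $\sigma\in\A$. Proposition~\ref{lower} gives
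\[
(2C_0)^{n_v}\le\Gamma_2\,\varepsilon_k^{n_u}\,2^{D_U(\sigma;0,k)-H_\lambda k}\qquad\text{for all }\sigma\in\A .
\]
For some large $k$, therefore, $D_U(\sigma;0,k)\ge H_\lambda k+1$ for all $\sigma\in\A$. By shift invariance, the same bound holds for $D_U(\sigma;s,s+k)$ and every $s$. The supremum in \eqref{ci} thus exceeds $H_\lambda$ for each of the finitely many $U\ni i$, which is a).
\end{proof}

The necessity proof uses only one value of $C_0$, so knowing a bound on the initial states does not enlarge the set of tolerable attacks. For the frequency and duration model, necessity holds even if uniform convergence is not required.

\begin{corollary}\label{cor}
Let $\nu_e=\min\{1,\,1/T_e+\Delta/\tau_{D,e}\}$, and consider the condition
\begin{equation}\label{cutcond}
\min_{U\ni i}\sum_{e\in\delta(U)}(1-\nu_e)R_e>H_\lambda .
\end{equation}
\begin{itemize}
\item[a)] If \eqref{cutcond} holds, then for any fixed $\eta_e$ and $\kappa_e$ the controller of Section~3 makes follower $i$ track at rate $\lambda$ against the attacks satisfying Assumptions \ref{a1} and \ref{a2}.
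\item[b)] If \eqref{cutcond} fails, there is an attack satisfying Assumptions \ref{a1} and \ref{a2}, with suitable $\eta_e$ and $\kappa_e$, under which every causal controller violates \eqref{goal} for almost every $v(0)$.
\end{itemize}
If all channels have the same $T$ and $\tau_D$, the attack in b) blocks them simultaneously. In that case, with $M_i=\min_{U\ni i}\sum_{e\in\delta(U)}R_e>0$, condition \eqref{cutcond} reads
\begin{equation}\label{new}
\frac1T+\frac\Delta{\tau_D}<1-\frac{H_\lambda}{M_i}.
\end{equation}
\end{corollary}
\begin{proof}
a) Step $0$ is never lost. For $1\le s\le t$, the interval $[s\Delta,t\Delta]$ meets at most $n^e(s\Delta,t\Delta)+1$ DoS intervals, and an intersection of length $l$ contains at most $l/\Delta+1$ sampling instants. So channel $e$ loses at most $\nu_e(t-s)+\kappa_e/\Delta+\eta_e+1$ of the steps $s,\dots,t-1$. Letting $\ell\to\infty$ in \eqref{ci} shows that $c_i(\A)$ is at least the left side of \eqref{cutcond}. Theorem~\ref{main} applies.

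b) We construct the attack on one channel and omit the index $e$. Put $\alpha=1/T$ and $\beta=\nu-\alpha\in(0,\Delta/\tau_D]$. For $q\ge1$, let
\[
a_q=\lfloor q\alpha/\beta\rfloor,\qquad s_q=q+a_q+\lfloor q(1-\nu)/\beta\rfloor,
\]
so that $q/\beta-2<s_q\le q/\beta$. Block the intervals
\[
\big[s_q\Delta,\ (s_q+a_{q+1}-a_q+2^{-q})\Delta\big).
\]
The $q$-th interval contains $a_{q+1}-a_q+1\le s_{q+1}-s_q$ sampling instants, and the intervals are disjoint.

At most $\beta(t-\tau)/\Delta+3$ of them start in $[\tau,t]$, which gives Assumption~\ref{a1} with $\eta=3$. Those that meet $[\tau,t]$ are consecutive and number at most $\beta(t-\tau)/\Delta+4$. By telescoping, their total length is at most $\alpha(t-\tau)+(4\alpha/\beta+2)\Delta$. This gives Assumption~\ref{a2}.

The number of successful steps before time $s_q$ is $\lfloor q(1-\nu)/\beta\rfloor+a_1+1$. The gaps $s_{q+1}-s_q$ are bounded, so at most $(1-\nu)k+O(1)$ steps succeed before any time $k$. Apply this construction to every channel. For a set $U$ attaining the minimum in \eqref{cutcond}, we get $D_U(\sigma;0,k)\le H_\lambda k+O(1)$. Now use Proposition~\ref{lower}~c) with $C_0=1,2,\dots$.
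\end{proof}

\begin{remark}\label{effects}
\textbf{a)} Take $\lambda=1$ and the architecture of \cite{FRZXX}, in which agent $j$ broadcasts $R_j$ bits per step and every follower is reachable from the leader. Call $X\subset\N$ \emph{separating} if some follower outside $X$ cannot be reached from the leader without passing through $X$. Let $R_{\rm sep}$ be the least value of $\sum_{j\in X}R_j$ over separating sets, or $\infty$ if there is none. Then $\min_iM_i=\min\{R_0,R_{\rm sep}\}$. Indeed, a cut containing the leader's channel has rate at least $R_0$, with equality for $U=\N$. The transmitters of any other cut form a separating set. Conversely, if $U$ is the set of followers cut off by $X$, then all transmitters of $\delta(U)$ lie in $X$. Hence all followers can track if and only if
\begin{equation}\label{cb}
\frac1T+\frac\Delta{\tau_D}<\min\Big\{1-\frac H{R_0},\ 1-\frac H{R_{\rm sep}}\Big\}.
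\end{equation}

\textbf{b)} The first term in \eqref{cb} is the exact ceiling, and the second is the exact bottleneck. The controller of \cite{FRZXX} is causal, so every DoS level it tolerates satisfies \eqref{cb}. The bottleneck disappears as soon as $R_{\rm sep}\ge R_0$. Its dependence on the Laplacian spectrum in \eqref{old} is thus a property of the consensus-type observer and can be avoided.

\textbf{c)} If the attacks are simultaneous and $R_j\ge R_0$ for all $j$, plain forwarding can replace the network code. At each successful step the leader sends its next word, and each follower repeats the word it received from its parent in a spanning tree at the previous successful step. A message of $W$ bits reaches everyone within $\lceil W/R_0\rceil+N-1$ successful steps. This can be used in place of Proposition~\ref{code} in the proof of Theorem~\ref{main}.

\textbf{d)} Independence of the attack class has a cost. The epochs and the memory grow with time, and the transient can be long when $c_i(\A)$ is close to $H_\lambda$. We have not optimized the constants.
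\end{remark}

If the attack class is known, epochs of fixed length suffice, and the same condition gives robustness to disturbances.

\begin{proposition}\label{noise}
Let $v(k+1)=Sv(k)+d(k)$, with known bounds $\|d(k)\|\le\bar d$ and $\|v(0)\|\le C_0$, where $C_0>0$. For any attack class $\A$ there are a causal controller with epochs of fixed length and a constant $\Gamma_3$, independent of $C_0$ and $\bar d$, such that every follower with $c_i(\A)>H_\lambda$ satisfies
\[
\|y_i(k)-v(k)\|\le\Gamma_3\big((C_0+\|x_i(0)\|)\lambda^k+\bar d\,\big)\qquad\text{for all }k\ge0,\ \sigma\in\A .
\]
\end{proposition}
\begin{proof}
Take $t_m=mL$, $\theta_m=C_0\lambda^{t_m}+\bar d$ and $w_0=\hat v_0=0$. For $m\ge1$, use \eqref{quant} with $S^L$ in place of $S^m$, and let the message be $w_m$ alone. Again $\|v(t_m)-\hat v_m\|\le\theta_m$. By Lemma~\ref{jordan}, block $r$ of the numerator in \eqref{quant} has norm at most
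\[
\Gamma(L+1)^{n_v}\Lambda_r^L\big(\lambda^L\theta_{m-1}+L\bar d\,\big)\le\Gamma(L+1)^{n_v+1}\Lambda_r^L\theta_m .
\]
So $W=H_\lambda L+O(\log L)$ bits suffice. As in the proof of Theorem~\ref{main}, the followers in question satisfy \eqref{window} with common constants $c>H_\lambda$ and $b$. Fix $L$ so large that \eqref{room} holds. These followers then decode every message, so $k-t_j<2L$ in \eqref{input}, and
\[
\|z_i(k)-v(k)\|\le\|S\|^{2L}\big(C_0\lambda^{k-2L}+(2L+1)\bar d\,\big).
\]
Equation \eqref{err} holds with the extra term $-F_id(k)$, and the claim follows from \eqref{gain}.
\end{proof}

Finally, we consider budgets counted only from the initial time, as is done for one channel in \cite{WCI}. Given $\nu_e\in[0,1)$ and $b\ge0$, let $\A_0$ be the class of attacks in which each channel $e$ loses at most $\nu_ek+b$ of the first $k$ steps, for every $k$. Each cut still delivers $\sum_{e\in\delta(U)}(1-\nu_e)R_ek-O(1)$ bits by time $k$. However, the attacker can now save its budget and block the channels of a path one after another.

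A \emph{path} to follower $j$ is a sequence of channels $\pi=(e_1,\dots,e_l)$ with $o(e_1)=0$, $o(e_{a+1})\in\mathcal L_{e_a}$ and $j\in\mathcal L_{e_l}$, in which $o(e_1),\dots,o(e_l),j$ are distinct. For $e=e_a$, put $\gamma_{\pi,e}=\prod_{a'\ge a}(1-\nu_{e_{a'}})$. With $\pi$ ranging over the paths to $i$, define
\begin{equation}\label{lp}
\Phi_i=\max\Big\{\sum_\pi\phi_\pi:\ \phi_\pi\ge0,\ \sum_{\pi\ni e}\frac{\phi_\pi}{\gamma_{\pi,e}}\le R_e\ \text{ for all }e\Big\}.
\end{equation}
This is a generalized maximum flow \cite{AMO}, in which channel $e$ accepts at most $R_e$ units and loses the fraction $\nu_e$ of what it accepts.

\begin{theorem}\label{cum}
Under the assumptions on the agents and channels in Theorem~\ref{main}, fix one follower $i$. There is a causal controller, possibly depending on $i$, the graph and $\A_0$, that makes follower $i$ track at rate $\lambda$ against $\A_0$ if and only if $\Phi_i>H_\lambda$.
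\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $\phi$ be optimal in \eqref{lp}, and choose $\varepsilon>0$ with $(1-\varepsilon)\Phi_i>H_\lambda$. For a large integer $Q$, the integers $r_\pi=\lfloor(1-\varepsilon)Q\phi_\pi\rfloor$ satisfy
\[
c:=\frac1Q\sum_\pi r_\pi>H_\lambda,\qquad \sum_{\pi\ni e}\lceil r_\pi/\gamma_{\pi,e}\rceil\le QR_e\quad\text{for all }e.
\]
The leader can compute any part of the archive from $v(0)$. It deals the archive out to the paths in rounds, giving $r_\pi$ bits to the stream of $\pi$ in each round. Every channel repeats each word until it is acknowledged, and $Q$ consecutive delivered words form a \emph{frame}.

For $\pi=(e_1,\dots,e_l)$, define $b_1=0$ and $b_{a+1}=1+(b_a+b+1)/(1-\nu_{e_a})$. Let the first $p$ frames of $e_a$ together carry the first $\max\{0,\lfloor(p-b_a)r_\pi/\gamma_{\pi,e_a}\rfloor\}$ bits of the stream of $\pi$. Each frame then carries at most $\lceil r_\pi/\gamma_{\pi,e_a}\rceil$ bits of this stream, so all streams fit.

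We check by induction on $a$ that these bits are available when they are needed. This is clear for $a=1$. By time $t$, channel $e_a$ has completed at least $(1-\nu_{e_a})t/Q-b-1$ frames. Its listeners therefore have at least
\begin{equation}\label{stock}
\big\lfloor(t/Q+1-b_{a+1})\,r_\pi/\gamma_{\pi,e_{a+1}}\big\rfloor
\end{equation}
bits of the stream, where $\gamma_{\pi,e_{l+1}}:=1$. Frame $p$ of $e_{a+1}$ cannot begin before time $(p-1)Q$, and at that time \eqref{stock} is the number of bits it requires.

Taking $a=l$ in \eqref{stock}, follower $i$ has $t/Q-O(1)$ complete rounds at time $t$, and hence the first $ct-O(1)$ bits of the archive. By Proposition~\ref{leader}~a), the codes of $w_0,\dots,w_m$ occupy $H_\lambda t_m+O(m^{3/2})$ bits, uniformly for $\|v(0)\|\le C_0$. Since $c>H_\lambda$, Proposition~\ref{leader}~b) applies.

\emph{Necessity.} By linear programming duality, there are $\mu_e\ge0$ with $\sum_eR_e\mu_e=\Phi_i$ and $\sum_{e\in\pi}\mu_e/\gamma_{\pi,e}\ge1$ for every path $\pi$ to $i$. Let $\psi_0=0$, and let $\psi_j$ be the minimum of $\sum_{e\in\pi}\mu_e/\gamma_{\pi,e}$ over the paths to $j$, or $\infty$ if there is none. Then $\psi_i\ge1$. The sum for a path is obtained by applying the maps $x\mapsto(x+\mu_e)/(1-\nu_e)$ in order, starting from $0$. These maps do not decrease a nonnegative number. Extending an optimal path to $o(e)$ by $e$, or truncating it if it already visits $j$, gives
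\begin{equation}\label{pot}
\psi_j\le(\psi_{o(e)}+\mu_e)/(1-\nu_e)\qquad\text{for }j\in\mathcal L_e .
\end{equation}

Fix $k\ge1$ and put $k_j=\lceil\psi_jk\rceil$, which may be infinite. For each channel with $\psi_{o(e)}<\infty$, set
\[
s_e=\lceil(\psi_{o(e)}+\mu_e)k\rceil+1,\qquad s_e'=\lfloor s_e/(1-\nu_e)\rfloor,
\]
and block exactly the steps $s_e\le t<s_e'$. Leave the other channels unblocked. This attack lies in $\A_0$, because $t-s_e\le\nu_et$ for $t\le s_e'$. By \eqref{pot}, $s_e'\ge k_j$ for all $j\in\mathcal L_e$.

For each channel with $\psi_{o(e)}<\infty$, record the words sent at the steps $k_{o(e)}\le t<s_e$. The record has at most $\sum_eR_e(\mu_ek+2)\le\Phi_ik+2E\bar R$ bits. We claim that, for fixed initial states of the followers, it determines everything that each follower $j$ receives before time $k_j$. Use induction on the step $t$, and let $j$ receive a word on $e$ at a step $t<k_j$. If $t<k_{o(e)}$, then $o(e)$ is a follower whose earlier receptions are determined, and so is the word. Otherwise $k_{o(e)}\le t<s_e'$. The step is not blocked, so $t<s_e$ and the word is in the record. This proves the claim.

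Since $k_i\ge k$, the output $y_i(k)$ takes at most $2^{\Phi_ik+2E\bar R}$ values under this attack. If $\varepsilon_k\lambda^k$ bounds the error at time $k$ over $\A_0$ and $\mathcal B$, Proposition~\ref{lower}~a) gives
\[
(2C_0)^{n_v}\le\Gamma_2\,\varepsilon_k^{n_u}\,2^{(\Phi_i-H_\lambda)k+2E\bar R}.
\]
Thus $\varepsilon_k\to0$ forces $\Phi_i>H_\lambda$.
\end{proof}

\section{Numerical examples}

The values below are evaluations of the conditions in Section~4. No simulation is involved.

\textbf{Example 1:} In the first example of \cite{FRZXX}, $S$ has the double eigenvalue $1.1052$, so $H\approx0.2886$. The leader sends one bit per component, so $R_0=2$. Condition \eqref{old} allows DoS levels below $0.4546$, and the accompanying guarantee requires 50 bits per component between followers. By \eqref{cb}, the exact threshold is $1-H/2\approx0.8557$, and it is reached when each follower sends two bits per step. If every agent sends a single bit per step, the threshold is $1-H\approx0.7114$. In the second example of \cite{FRZXX}, the leader is a double integrator and $H=0$. The bound $0.8375$ given there becomes $1$, even with one-bit words.

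\textbf{Example 2:} Keep the agents of the first example of \cite{FRZXX}. Their matrices $B_i$ are invertible, so \eqref{gain} can be met for any $\lambda$. Place $N\ge3$ followers on a ring with a one-bit link in each direction between neighbors, and give the leader separate one-bit links to two of them. Let the attacker block any one link at every step. Each cut contains at least two links and $\delta(\N)$ contains exactly two, so $c_i(\A)=1$ for all $i$. By Theorem~\ref{main}, tracking at rate $\lambda$ is possible if and only if $2\log(1.1052/\lambda)<1$, that is, $\lambda>1.1052/\sqrt2\approx0.7815$. If the attacker may block two links at every step, tracking is impossible.

\textbf{Example 3:} Arrange the same agents in a chain with the leader at one end and two-bit words. For $N=4$ and unit weights, the Laplacian augmented by the leader's weight has extreme eigenvalues $4\sin^2(\pi/18)\approx0.1206$ and $4\sin^2(7\pi/18)\approx3.532$. A diagonal entry $\bar k$ of the triangular observer gain in \cite{FRZXX} would need $|1.1052-0.1206\bar k|<1$ and $|1.1052-3.532\bar k|<1$. These require $\bar k>0.87$ and $\bar k<0.60$, so that design is infeasible even without attacks. By \eqref{cb}, the exact threshold is about $0.8557$ for every $N$. Against $\A_0$ with $\nu_e=\nu$, however, $\Phi_N=2(1-\nu)^N$. The last follower can then track if and only if $\nu<1-(H/2)^{1/N}$. This is about $0.3837$ for $N=4$ and tends to zero as $N$ grows.

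\section{Conclusions and future research}

For linear followers that satisfy the regulator equations and communicate over acknowledged channels, tracking against a shift-invariant class of DoS attacks is possible exactly when the guaranteed cut rate exceeds the leader's entropy. One controller attains this limit for all such classes. In the broadcast architecture, the ceiling is set by the leader's word length and the bottleneck by the separating set of followers with the least total word length. If budgets can be saved from the initial time, a flow with losses replaces the cut rate.

Three questions remain open here. Theorem~\ref{cum} serves one follower, and we do not know the exact condition for serving all followers at once against $\A_0$ on a general graph. The controller of Proposition~\ref{noise} depends on the attack class, and it would be useful to remove this dependence. Finally, our model does not include lost acknowledgments, or attacks that block a shared channel for only some of its listeners.

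\section*{Appendix--Proof of Proposition \ref{code}}

We use two standard facts. Menger's theorem \cite[Theorem 9.1]{Sch} states that, for vertex sets $\mathcal S$ and $\mathcal T$ of a finite digraph, the maximum number of vertex-disjoint paths from $\mathcal S$ to $\mathcal T$ equals the minimum size of a vertex set meeting all such paths. The Schwartz--Zippel lemma \cite{Sz} states that a nonzero polynomial of total degree $d$ over a finite field $\mathbb F$ vanishes at a uniformly random point with probability at most $d/|\mathbb F|$.

\emph{Step 1: the overhead.} By \eqref{par}, $f=O(g^2\log g)$ and $L^{1/6}\le g\le2L^{1/6}$, with constants depending only on $E$ and $\bar R$. Hence
\[
g(P+\bar R)\le W+g(g+1)f+L/g+g(1+\bar R)=W+O(L^{5/6}).
\]
Multiplying by $1+2NE/g$, we find $\Gamma_1$ such that \eqref{room} implies
\begin{equation}\label{count}
cL-N(b+c)\ge(g+2NE)(P+\bar R).
\end{equation}

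\emph{Step 2: disjoint paths.} Number the times of the epoch $0,\dots,L$. The times at which packets are formed and completed depend on $\sigma$, but not on the message or the coefficients. Define a digraph whose vertices are the labels of the source packets and of the completed packets. It has an arc $p\to p'$ if the transmitter of $p'$ holds $p$ when $p'$ is formed. It is acyclic, since completion times increase along arcs. Let $\mathcal S$ be the set of source packets, and let $\mathcal T$ be the set of packets held by follower $i$ at time $L$. We claim that \eqref{window} and \eqref{count} give $g$ vertex-disjoint paths from $\mathcal S$ to $\mathcal T$.

Suppose not. Then a set $X$ of fewer than $g$ vertices meets all paths from $\mathcal S$ to $\mathcal T$. Call a packet \emph{live} if it is the end of a path from $\mathcal S$ with no vertex in $X$. Some source packet is live, and no packet of $\mathcal T$ is. Let $U(t)$ be the set of followers that hold no live packet at time $t$. These sets decrease with $t$ and all contain $i$. So $\{0,\dots,L\}$ splits into at most $N$ runs $\{s,\dots,t\}$ on which $U(\cdot)$ is constant, and the lengths $t-s$ of the runs sum to at least $L-N$.

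Consider a run $\{s,\dots,t\}$ with value $U$, and a packet on a channel $e\in\delta(U)$ that is both formed and completed within the run. Its transmitter holds a live packet when it is formed. If it were not in $X$, it would be live, and a listener in $U$ would hold it by time $t$. This is impossible, so every such packet belongs to $X$.

We count these packets. Suppose that $e$ has $a_e$ successful steps between times $s$ and $t$. Each packet takes $l_e=\lceil P/R_e\rceil$ successful steps. Discard the packet containing the first of the $a_e$ steps, and any packet unfinished at time $t$. At least $a_e/l_e-2$ packets remain, and they are formed and completed within the run. Since $l_eR_e\le P+\bar R$, the run contributes at least $D_U(\sigma;s,t)/(P+\bar R)-2E$ elements of $X$. Different runs contribute different packets. By \eqref{window} and \eqref{count},
\[
|X|\ge\frac{c(L-N)-Nb}{P+\bar R}-2NE\ge g .
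\]
This contradiction proves the claim.

\emph{Step 3: one code for all attacks.} Call the labeled digraph together with $\mathcal T$ a \emph{configuration}. The packets of a channel held by an agent always form an initial segment. A configuration is therefore determined by the following data:
\begin{itemize}
\item for each channel, whether the leader is its transmitter, how many packets it completes, and how many of these lie in $\mathcal T$;
\item for each label $(e,j)$ and each channel $e'$, how many packets of $e'$ the transmitter holds when $(e,j)$ is formed.
\end{itemize}
These are $3E+E^2J$ numbers in $\{0,\dots,J\}$. So there are at most $\Omega$ configurations over all graphs, followers, attacks and message lengths.

Regard the coefficients $\xi$ as indeterminates. In a given configuration, every header entry is a polynomial in $\xi$ of degree at most $EJ$. If the configuration has $g$ vertex-disjoint paths from $\mathcal S$ to $\mathcal T$, choose such a family and take the determinant of the $g$ headers at its endpoints. This polynomial has degree at most $gEJ$. It is nonzero, because setting $\xi=1$ on the arcs of the paths and $\xi=0$ elsewhere makes these headers the $g$ unit vectors.

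The product of these determinants over all such configurations is a nonzero polynomial of degree at most $\Omega gEJ\le2^{f-g}$. At a uniformly random $\xi$ over $\mathbb F$, it is nonzero with probability at least $1-2^{-g}>0$. Fix a point where it is nonzero. By Step 2, whenever \eqref{window} and \eqref{room} hold, the headers held by follower $i$ span $\mathbb F^g$, and it decodes the message. \qed

\end{document}
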